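\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Prob}{P}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm i}
\newcommand{\bu}{\mathbf u}
\newcommand{\hth}{\widehat\theta_T}

\begin{document}
\title{Whittle estimation of the noise spectrum in continuous-time regression
with infinitely many hidden periodicities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A L\'evy-driven linear noise, possibly with long memory, is observed on $[0,T]$
together with an unknown regression function. We construct a Whittle-type
estimator of the noise spectral density parameter which does not estimate the
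regression function and yet has the classical normal limit. This holds for
$o(\sqrt T)$ harmonics with arbitrary frequencies, and for infinite
trigonometric series whose amplitudes have a summable majorant. No estimator has
this property uniformly if either condition is weakened.
\end{abstract}

\section{Introduction}

The separation of hidden periodicities from coloured noise is one of the oldest
uses of the Whittle contrast \cite{Wh}. When the noise is the object of
interest, the usual procedure is to fit the regression function and to apply
the contrast to the residuals. Koul and Surgailis \cite{KS} justified this for
linear regression with long memory errors. Ivanov, Leonenko and Orlovskyi
\cite{ILO} justified it for nonlinear regression with L\'evy-driven noise. They
assume an integrable kernel, an exponential moment, and asymptotic normality of
the least squares estimator. In trigonometric regression this means a fixed,
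known number of harmonics with distinguishable frequencies.

The limit covariance $W$ found in \cite{ILO} does not depend on the regression
function. We ask how complicated this function may be before the limit $N(0,W)$
becomes unattainable. In the regimes considered here the individual harmonics
cannot be estimated, or even detected.

Several earlier works leave the regression function unfitted. Heyde and Dai
\cite{HD} and Ginovyan and Sahakyan \cite{GS} showed that certain decaying trends
can be ignored. Chiu \cite{Ch} and von Sachs \cite{vS} obtained insensitivity to
spectral peaks by applying a bounded function to the periodogram; see also Janas
and von Sachs \cite{JvS} and Gillberg and Gustafsson \cite{GG}. We know of no
limit theorem in this line of work for an unbounded number of unseparated
frequencies. For Gaussian white noise and frequencies on the Fourier grid, the
problem becomes variance estimation in the sparse vector model. There Comminges,
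Collier, Ndaoud and Tsybakov \cite{CCNT} found the minimax rate, which changes
at sparsity $\sqrt T$.

In this paper the limit $N(0,W)$ is attained uniformly over
\begin{itemize}
\item all sums of $N_T$ harmonics of polynomially bounded energy, if
$N_T=o(\sqrt T)$;
\item all series $\sum_kA_k\cos(\varphi_kt+\psi_k)$ with $|A_k|\le a_k$, if
$\sum_ka_k<\infty$.
\end{itemize}
Nothing is assumed about the frequencies. The noise needs four moments, and its
spectral density may have poles. Both statements follow from a single bound
(Theorem \ref{t1}), which also covers polynomial trends, damped oscillations and
decaying trends. Both conditions are necessary already for Gaussian noise, with
short or long memory (Theorem \ref{t3}).

The estimator is designed to avoid two losses, each of which would miss the
threshold. A fitted harmonic can absorb a noise peak of height $\log T$, so we
fit nothing. A strong line leaks into a growing number of neighbouring
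ordinates, so bounding the periodogram is not enough. We therefore also damp each
ordinate according to the size of its neighbours, after removing from them their
correlation with that ordinate. The main deterministic step (Lemma \ref{l2})
shows that each harmonic then has a bounded total influence, however strong it is
and however the frequencies cluster.

The bounded transformation is the idea of \cite{Ch,vS}. The reproducing filter
in Lemma \ref{l1} is the continuous-time version of a construction of Ostrovskii
\cite[Proposition 2.1]{Os}, which continues work of Juditsky and Nemirovski. The
interpolation in Lemma \ref{l4} is of the kind used in \cite{HPS}. The lower
bound combines circulant embedding \cite{WC} with moment matching; compare
\cite{LNS,CCNT}.

\section{Setting}

We observe
\[
X(t)=g(t)+\eps(t),\qquad 0\le t\le T,
\]
where the real function $g\in L_2[0,T]$ is unknown and may depend on $T$. The
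norm of $L_2[0,T]$ is denoted by $\|\cdot\|_T$.

\textbf{A$_1$.} The noise is a measurable process
$\eps(t)=\int_\R\hat a(t-s)\,dL(s)$, where $\hat a\in L_2(\R)$ is real and $L$ is
a two-sided L\'evy process with $\E L(1)=0$, $\E L^2(1)=1$, $\E L^4(1)<\infty$.

Let $\sigma^2$ and $\Pi$ be the Gaussian coefficient and the L\'evy measure of
$L$. Then $\sigma^2+\int x^2\Pi(dx)=1$, and $\gamma_2=\int x^4\Pi(dx)$ is the
excess of $L(1)$. Let $a(\lambda)=\int\hat a(t)e^{-\ii\lambda t}dt$ in the $L_2$
sense.

\textbf{A$_2$. (i)} The spectral density $|a|^2/2\pi$ of $\eps$ equals
$f(\cdot,\theta_0)$, where $f(\cdot,\theta)$, $\theta\in\Theta^c$, is a known
family of even spectral densities. Here $\Theta\subset\R^m$ is a bounded open
convex set with closure $\Theta^c$, and $\theta_0\in\Theta$.

\textbf{(ii)} There is a compact symmetric set $\Lambda\subset\R\setminus\{0\}$
such that $a$ is Lipschitz in a neighbourhood of $\Lambda$. On
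$\Lambda\times\Theta^c$ the function $f$ is positive and continuous, and has two
continuous derivatives in $\theta$.

\textbf{A$_3$.} The weight $w\ge0$ is even, bounded, measurable, and vanishes
outside $\Lambda$. For $\theta\in\Theta^c\setminus\{\theta_0\}$ we have
$\int(f(\lambda,\theta)-f(\lambda,\theta_0))^2w\,d\lambda>0$. The matrix $W_1$
below is positive definite.

With $l(\lambda)=\nabla_\theta\log f(\lambda,\theta_0)$ put
\[
W_1=\int ll^\top w\,d\lambda,\quad W_2=4\pi\int ll^\top w^2d\lambda,\quad
V=\gamma_2\int lw\,d\lambda\int l^\top w\,d\lambda .
\]
Then $W=W_1^{-1}(W_2+V)W_1^{-1}$ is the limit covariance of the Whittle estimator
given in \cite[Theorem 2]{ILO}.

\begin{remark}
Away from $\Lambda$ the spectral density is arbitrary. For a weight with larger
support, the matrix $W$ is the limit of those for $w\mathbb I_{\Lambda_n}$ when
the sets $\Lambda_n$ increase to a set of full measure, provided the integrals
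above converge absolutely.
\end{remark}

\begin{definition}
Let $\mathcal E_n$ be the set of complex functions that satisfy some homogeneous
linear differential equation of order $n$ with constant coefficients. The
\emph{complexity} of $g$ is
\[
\kappa_T(g)=\inf\bigl\{n+\|g-p\|_T^2:\ n\ge1,\ p\in\mathcal E_n\bigr\}.
\]
\end{definition}

A sum of $N$ harmonics belongs to $\mathcal E_{2N}$, and
$\mathcal E_n+\mathcal E_{n'}\subset\mathcal E_{n+n'}$.

The estimator has one tuning parameter $K\ge12$. Let $\chi$ be the distribution
function with density proportional to $\exp\{-1/(x(1-x))\}$ on $(0,1)$. Define
two tapers on $[0,1]$ by
\[
u(t)=c_K\,\chi(Kt-2)\,\chi(K(1-t)-2),\qquad v(t)=\chi(2Kt-1)\,\chi(2K(1-t)-1),
\]
where $c_K=1+O(1/K)$ is chosen so that $\int_0^1u^2=1$. Note that $v=1$ on the
$1/K$-neighbourhood of the support of $u$. For a function $y$ on $[0,1]$ write
\[
y_j=\int_0^1y(t)e^{-2\pi\ii jt}dt,\qquad
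D_y(\lambda;X)=\frac1{\sqrt{2\pi T}}\int_0^TX(t)\,y(t/T)\,e^{-\ii\lambda t}dt .
\]
With $\lambda_j=\lambda+2\pi j/T$ and $r=\lceil\log^4T\rceil$ set
\[
I_T(\lambda)=|D_u(\lambda;X)|^2,\qquad
S_T(\lambda)=\sum_{|j|\le r}\frac{|D_v(\lambda_j;X)-u_jD_u(\lambda;X)|^2}{1+j^2},
\]
\[
J_T=K\bigl(1-e^{-I_T/K}\bigr),\qquad\omega_T=e^{-S_T/K},\qquad f_K=\frac{Kf}{K+f}.
\]

\begin{definition}
The minimum contrast estimator $\hth(X)$ is any measurable minimizer over
$\Theta^c$ of
\[
U_T(\theta)=\int_\Lambda\Bigl(\log f_K(\lambda,\theta)
+\frac{J_T(\lambda)}{f_K(\lambda,\theta)}\Bigr)\omega_T(\lambda)w(\lambda)\,d\lambda .
\]
The same estimator computed from the unobserved noise is denoted by $\hth(\eps)$.
\end{definition}

All limits are taken as $T\to\infty$. We write $x\lesssim y$ if $x\le Cy$ for
large $T$, with $C$ independent of $T$, $K$, $g$ and $\lambda$.

\section{Insensitivity of the minimum contrast estimator}

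\textbf{C$_1$.} $\|g\|_T\le T^A$ for some fixed $A\ge1$, and
$\kappa_T(g)\le T/\log^9T$.

\textbf{C$_2$.} $K=K_T$ satisfies $K_0\le K\le\log T$, where $K_0$ is a
sufficiently large constant determined by $f$, $\theta_0$, $\Lambda$ and $w$.

\begin{theorem}\label{t1}
Under conditions \textbf{A$_1$--A$_3$, C$_1$, C$_2$} we have
$\hth(\eps)-\theta_0=O_P(T^{-1/2})$ and
\[
\hth(X)-\hth(\eps)=O_P\bigl(K^3\kappa_T(g)/T\bigr)+o_P(T^{-1/2}).
\]
\end{theorem}

Since $g$ may depend on $T$, the statement is uniform in $g$. The proof rests on
six lemmas. Introduce the vector taper
\[
\bu(t)=\Bigl(u(t),\ \bigl((1+j^2)^{-1/2}(v(t)e^{-2\pi\ii jt}-u_ju(t))\bigr)_{|j|\le r}\Bigr)
\]
and put $Z(\lambda;X)=D_{\bu}(\lambda;X)$. Vectors of
$\mathbb C\times\mathbb C^{2r+1}$ are written $z=(z_1,z_2)$, so that
$I_T=|Z_1|^2$ and $S_T=|Z_2|^2$. The last $2r+1$ components of $\bu$ are
orthogonal to $u$ in $L_2[0,1]$. Since $\int(u'^2+v'^2)\lesssim K$,
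\begin{equation}\label{tap}
\sup_t|\bu(t)|\lesssim1,\qquad\int_0^1|\bu'|^2dt\lesssim K+r\lesssim\log^4T .
\end{equation}
For $y\in\{u,v\}$ the standard bounds $|y^{(k)}|\le C^{k+1}K^k(k!)^2$ give
\begin{equation}\label{gev}
\Bigl|\int_0^1y(t)e^{-\ii xt}dt\Bigr|\lesssim\exp\{-c(|x|/K)^{1/2}\}.
\end{equation}
Hence $\sum_j|y_j|\lesssim K$, and $\sum_{|j|>r}|y_j|$ decreases faster than any
power of $T$.

\begin{lemma}\label{l1}
Let $p\in\mathcal E_n$ and $\|p\|_T\le2T^A$. For large $T$, uniformly in $n$ and
$p$:

\textup{(i)} there is a function $\mu\ge0$ with
$\int_\R\mu\,d\lambda\lesssim K^2n/T$ such that
\[
|Z_1(\lambda;p)|^2\le\mu(\lambda)|Z(\lambda;p)|^2+T^{-2},\qquad\lambda\in\R;
\]

\textup{(ii)} $|Z(\lambda;p)|\le T^{-1}$ outside a set of measure
$\lesssim nT^{-1}\log^7T$.
\end{lemma}

\begin{proof}
The function $p$ lies in an $n$-dimensional translation invariant space of entire
functions. Fix $\ell>0$ and choose a basis $e_1,\dots,e_n$ of this space that is
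orthonormal in $L_2[0,\ell]$. Expanding $p(t-s+\cdot)$ and evaluating at $s$
gives
\[
p(t)=\sum_ke_k(s)\int_0^\ell p(t-s+s')\overline{e_k(s')}\,ds'.
\]
Averaging over $s\in[0,\ell]$, we obtain $p=\phi*p$, where $\phi$ is supported in
$[-\ell,\ell]$ and has Fourier transform
\[
\Phi(\lambda)=\ell^{-1}\sum_k\Bigl|\int_0^\ell e_k(s)e^{-\ii\lambda s}ds\Bigr|^2 .
\]
By the Bessel inequality $0\le\Phi\le1$, and by the Plancherel identity
$\int\Phi=2\pi n/\ell$.

Let $y\in\{u,v\}$ and $q\in\mathbb N$. Suppose that the $q\ell/T$-neighbourhood
of the support of $y$ lies in $[0,1]$, and that $\tilde y=1$ on it. Since
$p=\phi^{*q}*p$, we have $D_y(\lambda;p)=D_{y^*}(\lambda;p)$ with
\[
y^*(t)=\int\phi^{*q}(\tau)e^{-\ii\lambda\tau}y(t+\tau/T)\,d\tau
=\sum_j\overline{y_j}\,\Phi^q(\lambda_j)e^{-2\pi\ii jt},\qquad t\in[0,1].
\]
As $y^*=y^*\tilde y$, it follows that
\begin{equation}\label{rep}
D_y(\lambda;p)=\sum_{j\in\mathbb Z}\overline{y_j}\,\Phi^q(\lambda_j)\,D_{\tilde y}(\lambda_j;p).
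\end{equation}
If $|\tilde y|\le1$, then $|D_{\tilde y}|\le\|p\|_T$. So the terms with $|j|>r$
contribute less than any power of $T$.

(i) Take $y=u$, $\tilde y=v$, $q=1$, $\ell=T/K$. Since $\sum|u_j|^2=1$,
\[
\sum_{|j|\le r}(1+j^2)^{-1}|D_v(\lambda_j;p)|^2\le2|Z(\lambda;p)|^2 .
\]
The Cauchy--Schwarz inequality in \eqref{rep} gives the claim with
$\mu(\lambda)=4\sum_j(1+j^2)|u_j|^2\Phi(\lambda_j)$. Indeed,
$\int\mu\lesssim(1+\int u'^2)\,n/\ell\lesssim K^2n/T$.

(ii) Take $\tilde y=1$, $q=\lceil\log^2T\rceil$, $\ell=T/(2Kq)$. If
$\Phi(\lambda_j)\le1/2$ for all $|j|\le2r$, then by \eqref{rep} the numbers
$D_u(\lambda;p)$ and $D_v(\lambda_j;p)$, $|j|\le r$, are smaller than any power
of $T$. The remaining $\lambda$ form a set of measure at most
$(4r+1)\,4\pi n/\ell\lesssim nT^{-1}\log^7T$.
\end{proof}

From now on $h=h(\lambda)=Z(\lambda;g)$.

\begin{lemma}\label{l2}
Under conditions \textbf{C$_1$, C$_2$}
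\begin{gather}
\int_\Lambda\min(1,|h|^2)\,d\lambda\lesssim\log^{-2}T,\label{sparse}\\
\int_\Lambda\min(K,|h_1|^2)\,e^{-|h_2|^2/2K}d\lambda\lesssim K^3\kappa_T(g)/T.\label{infl}
\end{gather}
\end{lemma}

\begin{proof}
Choose $p\in\mathcal E_n$ with $n+\|g-p\|_T^2\le2\kappa_T(g)$, and put
$d(\lambda)=Z(\lambda;g-p)$. Then $\|p\|_T\le2T^A$, and
$\int|d|^2d\lambda\lesssim\kappa_T(g)/T$ by the Plancherel identity. Lemma
\ref{l1}(ii) bounds the integral in \eqref{sparse} by
$C\kappa_T(g)T^{-1}\log^7T$, which proves \eqref{sparse}.

By Lemma \ref{l1}(i),
\[
|h_1|^2\le4\mu(|h_1|^2+|h_2|^2)+(4\mu+2)|d|^2+2T^{-2}.
\]
Where $\mu\le1/8$, this gives $|h_1|^2\le8\mu|h_2|^2+5|d|^2+4T^{-2}$. Where
$\mu>1/8$, we have $K<8K\mu$. Since $xe^{-x/2K}\le K$, the integrand in
\eqref{infl} is at most $8K\mu+5|d|^2+4T^{-2}$ in both cases. It remains to
integrate.
\end{proof}

We turn to the noise. Its Bartlett approximation is
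\[
\xi(\lambda)=\int_0^Tk_\lambda(s)\,dL(s),\qquad
k_\lambda(s)=\frac{a(\lambda)}{\sqrt{2\pi T}}\,\bu(s/T)e^{-\ii\lambda s}.
\]
On $\Lambda$ we have $|k_\lambda(s)|\le C_0T^{-1/2}$ for a constant $C_0$, and
therefore $\E|\xi(\lambda)|^4\lesssim1$.

\begin{lemma}\label{l3}
For $\lambda\in\Lambda$ we have
$\E|Z(\lambda;\eps)-\xi(\lambda)|^2\lesssim T^{-2}\log^4T$.
\end{lemma}

\begin{proof}
Let $\hat\bu(x)=\int_0^1\bu(t)e^{-\ii xt}dt$. By the isometry of the stochastic
integral and the Plancherel identity, the left side equals
\[
\frac T{4\pi^2}\int_\R|a(\nu)-a(\lambda)|^2\,|\hat\bu(T(\lambda-\nu))|^2d\nu .
\]
Choose $c>0$ so that $a$ is Lipschitz on the $c$-neighbourhood of $\Lambda$. The
region $|\nu-\lambda|\le c$ contributes $\lesssim T^{-2}\int|\bu'|^2$, and
\eqref{tap} applies. The rest is smaller than any power of $T$, by \eqref{gev}
and $a\in L_2(\R)$.
\end{proof}

Define
\[
F_\lambda(z)=e^{-|z_2|^2/K}\bigl(K(1-e^{-|z_1|^2/K})-f_K(\lambda,\theta_0)\bigr)
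=(K-f_K)e^{-|z_2|^2/K}-Ke^{-|z|^2/K}.
\]
Derivatives in $z$ are real multilinear forms with their operator norms. The
second expression shows that, with constants independent of the dimension,
\begin{equation}\label{der}
|F_\lambda'(z)|\lesssim|z|,\qquad|F_\lambda^{(k)}(z)|\lesssim K^{1-k/2},\quad1\le k\le4 .
\end{equation}

\begin{lemma}\label{l4}
Uniformly in $\lambda\in\Lambda$ and in the nonrandom vector $z$,
\[
|\E F_\lambda(z+\xi(\lambda))|\le\min(K,|z_1|^2)\,e^{-|z_2|^2/2K}+O(T^{-1}\log^2T).
\]
\end{lemma}

\begin{proof}
We drop the index $\lambda$ and write $k(s)=y(s)e^{-\ii\lambda s}$. Let
$\xi^*=\int_0^Ty\,d\mathcal B$, where $\mathcal B$ is a complex Brownian motion
with $\E|\mathcal B(1)|^2=1$. The laws of $\xi$ and $\xi^*$ are those of $Y_1$
and $Y_1^*$, for independent L\'evy processes $Y$, $Y^*$ with generators
\begin{align*}
\mathcal AF(z)&=\int_0^T\Bigl(\frac{\sigma^2}2F''(z)[k,k]
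+\int\bigl(F(z+xk)-F(z)-xF'(z)[k]\bigr)\Pi(dx)\Bigr)ds,\\
\mathcal A^*F(z)&=\frac14\int_0^T\bigl(F''(z)[y,y]+F''(z)[\ii y,\ii y]\bigr)ds .
\end{align*}
Differentiating $\E F(z+Y_t+Y^*_{1-t})$ in $t$ gives
\[
|\E F(z+\xi)-\E F(z+\xi^*)|\le\sup|\mathcal AF-\mathcal A^*F| .
\]
By Taylor's formula and \eqref{der},
\[
\mathcal AF(z)=\frac12\int_0^TF''(z)[k,k]\,ds
+\frac16\int x^3\Pi(dx)\int_0^TF'''(z)[k,k,k]\,ds+O(T^{-1}).
\]
For $n=2,3$ expand
$F^{(n)}(z)[e^{-\ii\alpha}y,\dots,e^{-\ii\alpha}y]=\sum_jP_{n,j}(y)e^{\ii j\alpha}$.
Here $|j|\le n$, $j\equiv n\pmod2$, and $P_{n,j}$ is a form of degree $n$ with
norm $\lesssim1$. The only term with $j=0$ has $n=2$, and it contributes exactly
$\mathcal A^*F(z)$. For $j\ne0$, integration by parts and $0\notin\Lambda$ give
\[
\Bigl|\int_0^TP_{n,j}(y(s))e^{\ii j\lambda s}ds\Bigr|
\lesssim T^{-n/2}\int_0^1|\bu'|\,dt\lesssim T^{-1}\log^2T .
\]
So we may replace $\xi$ by $\xi^*$.

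By the orthogonality of the tapers, $\xi_1^*$ and $\xi_2^*$ are independent
circular Gaussian vectors. Moreover $\E|\xi_1^*|^2=f=f(\lambda,\theta_0)$, and
$\E|\xi_2^*|^2\le K$ if $K_0$ is large. A circular Gaussian variable $\eta$ of
variance $s$ satisfies
\[
\E e^{-|x+\eta|^2/K}=\frac K{K+s}\,e^{-|x|^2/(K+s)} .
\]
Diagonalizing the covariance of $\xi_2^*$, we get
$\E e^{-|z_2+\xi_2^*|^2/K}\le e^{-|z_2|^2/2K}$. Finally,
\[
\E K\bigl(1-e^{-|z_1+\xi_1^*|^2/K}\bigr)-f_K
=\frac{K^2}{K+f}\bigl(1-e^{-|z_1|^2/(K+f)}\bigr),
\]
which lies between $0$ and $\min(K,|z_1|^2)$.
\end{proof}

\begin{lemma}\label{l5}
Let $H_\lambda(z)$ be real, measurable in $\lambda$ and twice continuously
differentiable in $z$, with $H_\lambda(0)$, $H_\lambda'(0)$ and $H_\lambda''$
bounded. Then $G=\int_\Lambda H_\lambda(\xi(\lambda))\,d\lambda$ satisfies
\[
T\Var G\lesssim\int_\Lambda\E|H_\lambda'(\xi)|^2d\lambda
+\int x^4\int_\Lambda\E\sup_{|y|\le C_0|x|/\sqrt T}|H_\lambda''(\xi+y)|^2\,d\lambda\,\Pi(dx).
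\]
\end{lemma}

\begin{proof}
Put $Y(s)=\int_\Lambda H_\lambda'(\xi(\lambda))[k_\lambda(s)]\,d\lambda$. Adding
to $L$ a jump $x$ at time $s$ replaces $\xi(\lambda)$ by
$\xi(\lambda)+xk_\lambda(s)$. Let $\Delta_{s,x}G$ be the resulting increment of
$G$. The Gaussian and the Poisson Poincar\'e inequalities (for the latter see
\cite[Chapter 18]{LP}), applied to the two independent parts of $L$, state that
\[
\Var G\le\sigma^2\int_0^T\E Y^2(s)\,ds+\int_0^T\!\!\int\E(\Delta_{s,x}G)^2\,\Pi(dx)\,ds .
\]
We identify $H_\lambda'$ with a complex vector. Since $\bu$ is bounded,
\[
|Y(s)|\lesssim T^{-1/2}\Bigl|\int_\Lambda a(\lambda)\overline{H_\lambda'(\xi(\lambda))}
\,e^{-\ii\lambda s}d\lambda\Bigr| .
\]
Hence $\int_0^TY^2ds\lesssim T^{-1}\int_\Lambda|H_\lambda'(\xi)|^2d\lambda$ by the
Plancherel identity. By Taylor's formula,
\[
|\Delta_{s,x}G-xY(s)|\lesssim\frac{x^2}T\int_\Lambda
\sup_{|y|\le C_0|x|/\sqrt T}|H_\lambda''(\xi+y)|\,d\lambda .
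\]
Squaring and integrating proves the lemma.
\end{proof}

For a bounded measurable function $b$ put
\[
R_T(b;X)=\int_\Lambda b(\lambda)F_\lambda(Z(\lambda;X))\,d\lambda .
\]

\begin{lemma}\label{l6}
Under the conditions of Theorem \ref{t1}:

\textup{(i)} $\E|R_T(b;\eps)|\lesssim T^{-1/2}$;

\textup{(ii)} $\E|R_T(b;X)-R_T(b;\eps)|\lesssim K^3\kappa_T(g)/T+o(T^{-1/2})$;

\textup{(iii)} $\int_\Lambda|\omega_T(\lambda;X)-\omega_T(\lambda;\eps)|\,d\lambda\lesssim1/\log T$,
and with probability tending to one
$\int_\Lambda(1-\omega_T(\lambda;\eps))\,d\lambda\le C/K$.
\end{lemma}

\begin{proof}
By Lemma \ref{l3} and \eqref{der}, replacing $Z(\lambda;\eps)$ by $\xi(\lambda)$
changes each of these integrals by $O(T^{-1}\log^3T)$ in $L_1(\Prob)$.

(i) Use Lemma \ref{l4} with $z=0$ for the mean, and Lemma \ref{l5} with
$H_\lambda=bF_\lambda$ for the variance.

(ii) Take $H_\lambda(z)=b(\lambda)(F_\lambda(h+z)-F_\lambda(z))$. By Lemma
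\ref{l4} and \eqref{infl},
$|\E G|\lesssim K^3\kappa_T(g)/T+T^{-1}\log^2T$. By \eqref{der},
\[
|H_\lambda'|^2+|H_\lambda''|^2\lesssim K\min(1,|h|^2).
\]
So Lemma \ref{l5} and \eqref{sparse} give $T\Var G\lesssim K/\log^2T\to0$.

(iii) The first integrand is $\lesssim\min(1,|h|)$, and \eqref{sparse} applies.
For $H(z)=1-e^{-|z_2|^2/K}$ we have $\E G\lesssim1/K$, and $\Var G\lesssim1/T$ by
Lemma \ref{l5}. Chebyshev's inequality and $K\le\log T$ finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
The argument up to \eqref{lin} applies both to $X$ and to $\eps$. Since
$1/f_K=1/f+1/K$, we have
$U_T(\theta)-U_T(\theta_0)=M_T(\theta)+R_T(b_\theta;X)$, where
\[
M_T(\theta)=\int\psi\Bigl(\frac{f_K(\lambda,\theta_0)}{f_K(\lambda,\theta)}\Bigr)\omega_Tw\,d\lambda,
\qquad b_\theta=\frac w{f(\cdot,\theta)}-\frac w{f(\cdot,\theta_0)},
\]
and $\psi(x)=x-1-\log x$. Condition \textbf{A$_3$} and compactness give
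\[
\int(f(\lambda,\theta)-f(\lambda,\theta_0))^2w\,d\lambda\ge c|\theta-\theta_0|^2 .
\]
Also, $f_K$ is bounded away from zero and infinity uniformly in $K$. Therefore
\[
M_T(\theta)\ge\Bigl(c-C\int_\Lambda(1-\omega_T)\,d\lambda\Bigr)|\theta-\theta_0|^2 .
\]
By Lemma \ref{l6}(iii), if $K_0$ is large, the bracket exceeds $c/2$ with
probability tending to one.

The gradient of $R_T(b_\theta;X)$ at $\theta_0$ is $-\Psi_T(X)$, where
\[
\Psi_T(X)=R_T\bigl(lw/f(\cdot,\theta_0);X\bigr).
\]
By Lemma \ref{l6}, $\Psi_T(X)=o_P(1)$, and the Hessian
$R_T(\nabla^2b_\theta;X)$ is $o_P(1)$ for each $\theta$. The last convergence is
uniform in $\theta$. Indeed, $\theta\mapsto\nabla^2b_\theta$ is uniformly
continuous in the supremum norm, and
\[
\int_\Lambda|F_\lambda(Z(\lambda;X))|\,d\lambda
\le\int_\Lambda\bigl(\min(K,2|h_1|^2)+2|Z_1(\lambda;\eps)|^2+f\bigr)d\lambda=O_P(1)
\]
by \eqref{sparse}. The inequality $U_T(\hth)\le U_T(\theta_0)$ now yields
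$|\hth-\theta_0|\le C|\Psi_T|$ with probability tending to one. Thus $\hth$ is
consistent.

With probability tending to one, $\hth$ is then an interior point, and
$\nabla U_T(\hth)=0$. The Hessian of $M_T$ is equicontinuous in $\theta$. By Lemma
\ref{l6}(iii) its value at $\theta_0$ is $\Gamma_T+o(1)$, where
\[
\Gamma_T=\int\Bigl(\frac K{K+f(\lambda,\theta_0)}\Bigr)^2ll^\top\,
\omega_T(\lambda;\eps)\,w\,d\lambda .
\]
Moreover $|\Gamma_T-W_1|\le C/K$ with probability tending to one, so
$\Gamma_T^{-1}$ is bounded on that event if $K_0$ is large. Integrating the
Hessian of $U_T$ from $\theta_0$ to $\hth$, we get
\begin{equation}\label{lin}
\hth(X)-\theta_0=\bigl(\Gamma_T^{-1}+o_P(1)\bigr)\Psi_T(X).
\end{equation}
The same formula holds for $\eps$, with the same $\Gamma_T$. Both assertions
follow from Lemma \ref{l6}(i),(ii).
\end{proof}

\section{Asymptotic normality of the minimum contrast estimator}

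\begin{theorem}\label{t2}
Let the conditions of Theorem \ref{t1} hold, and let
$K^3\kappa_T(g)=o(\sqrt T)$. Then
\[
\sqrt T\bigl(\hth(X)-\theta_0\bigr)=\zeta_T+K^{-1/2}Y_T+o_P(1),
\]
where $\zeta_T$ depends on neither $g$ nor $K$, $\zeta_T\Rightarrow N(0,W)$, and
$\E|Y_T|\lesssim1$. In particular, if $K\to\infty$, then
\begin{equation}\label{clt}
\sqrt T\bigl(\hth(X)-\theta_0\bigr)\Rightarrow N(0,W).
\end{equation}
\end{theorem}

\begin{corollary}\label{c1}
Let conditions \textbf{A$_1$--A$_3$} hold.

\textup{(i)} If $N_T=o(\sqrt T)$, then $K_T$ can be chosen so that \eqref{clt}
holds uniformly over all sums $g$ of at most $N_T$ harmonics with
$\|g\|_T\le T^A$.

\textup{(ii)} If $\sum a_k<\infty$, then $K_T$ can be chosen so that \eqref{clt}
holds uniformly over all $g=\sum_kA_k\cos(\varphi_kt+\psi_k)$ with
$|A_k|\le a_k$.

\textup{(iii)} Let $K\ge K_0$ be fixed. Then $\hth(X)-\hth(\eps)=o_P(T^{-1/2})$
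for every absolutely convergent trigonometric series $g$. Furthermore,
$\hth(X)-\theta_0=O_P(T^{-1/2})$ if $g$ is the Fourier transform of a finite
complex measure, or a sum of $O(\sqrt T)$ harmonics with $\|g\|_T\le T^A$.
\end{corollary}

One more lemma is needed. For a bounded symmetric kernel $\mathcal K$ on
$[0,T]^2$ let
\[
Q[\mathcal K]=2\iint_{s<t}\mathcal K(t,s)\,dL(s)\,dL(t)
+\int_0^T\mathcal K(t,t)\,d([L]_t-t),
\]
where $[L]$ is the quadratic variation. The two terms are centred and orthogonal,
so
\begin{equation}\label{varQ}
\E Q[\mathcal K]^2=2\iint\mathcal K^2\,dt\,ds+\gamma_2\int_0^T\mathcal K^2(t,t)\,dt .
\end{equation}

\begin{lemma}\label{l7}
Let $b$ be even and bounded. Put $\varrho=bf(\cdot,\theta_0)$,
$\hat\varrho(t)=\int_\Lambda\varrho(\lambda)\cos\lambda t\,d\lambda$ and
$Q_T(b)=T^{-1/2}Q[\hat\varrho(t-s)]$. Then
\[
\E\bigl|\sqrt TR_T(b;\eps)-Q_T(b)\bigr|\lesssim K^{-1/2}+o(1),
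\]
and $Q_T(b)$ is asymptotically normal with mean zero and variance
$4\pi\int_\Lambda\varrho^2+\gamma_2(\int_\Lambda\varrho)^2$.
\end{lemma}

\begin{proof}
By Lemmas \ref{l3} and \ref{l4} we may replace $R_T(b;\eps)$ by the centred
integral $\int bF_\lambda(\xi)\,d\lambda$. With $e(z)=K(1-e^{-|z|^2/K})-|z|^2$ we
have
\[
H_\lambda(z):=F_\lambda(z)-|z_1|^2=e(z)-e(z_2)-f_Ke^{-|z_2|^2/K}.
\]
Differentiation gives
\[
|H_\lambda'(z)|\lesssim K^{-1/2}(1+|z|^2),\qquad
|H_\lambda''(z)|^2\lesssim\min\bigl(1,(1+|z|^2)/K\bigr).
\]
By Lemma \ref{l5} and dominated convergence,
\[
T\Var\int_\Lambda bH_\lambda(\xi)\,d\lambda
\lesssim\frac1K+\int x^4\min(1,x^2/T)\,\Pi(dx)=\frac1K+o(1).
\]
By It\^o's formula, the centred integral $\int b|\xi_1|^2d\lambda$ equals
$T^{-1}Q[u(t/T)u(s/T)\hat\varrho(t-s)]$. We have $\hat\varrho\in L_2(\R)$ and
$\int_0^1(u-1)^2\lesssim1/K$. So by \eqref{varQ}, removing the taper changes
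$T^{-1/2}Q$ by a variable of variance $\lesssim1/K$. This proves the first claim.

Now restrict the kernel $\hat\varrho(t-s)$ to those squares $[in,(i+1)n)^2$ that
lie in $[0,T]^2$. The form becomes a sum of $\lfloor T/n\rfloor$ independent
identically distributed variables with finite variance, so it obeys the central
limit theorem. By \eqref{varQ}, the variance of the change in $Q_T(b)$ tends to
$2\int\hat\varrho^2(t)\min(1,|t|/n)\,dt$, which vanishes as $n\to\infty$. Hence
$Q_T(b)$ is asymptotically normal with variance
$2\int\hat\varrho^2+\gamma_2\hat\varrho^2(0)$, as claimed.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
By Theorem \ref{t1} we may replace $X$ by $\eps$. Put
$\zeta_T=W_1^{-1}Q_T(lw/f(\cdot,\theta_0))$. The expansion follows from
\eqref{lin}, the bound $|\Gamma_T-W_1|\le C/K$ and Lemma \ref{l7}. The same lemma
and the Cram\'er--Wold device give $\zeta_T\Rightarrow N(0,W)$.
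\end{proof}

\begin{proof}[Proof of Corollary \ref{c1}]
A sum of $N$ harmonics has $\kappa_T\le2N$. For
$g(t)=\int e^{\ii\lambda t}\nu(d\lambda)$, with $\nu$ of total variation $s>0$, we
use Maurey's sampling argument \cite{Pi}. Draw $n$ independent frequencies
$\varphi_i$ from $|\nu|/s$ and put
\[
p(t)=\frac sn\sum_{i=1}^n\frac{d\nu}{d|\nu|}(\varphi_i)\,e^{\ii\varphi_it}.
\]
Then $p\in\mathcal E_n$ and $\E\|g-p\|_T^2\le Ts^2/n$. The choice
$n=\lceil s\sqrt T\rceil$ gives $\kappa_T(g)\le1+2s\sqrt T$. Applying this to the
tail of the series in (ii), we obtain
\[
\kappa_T(g)\le2T^{1/4}+1+2\sqrt T\sum_{k>T^{1/4}}a_k=o(\sqrt T).
\]
Part (iii) now follows from Theorem \ref{t1}. Parts (i) and (ii) follow from
Theorem \ref{t2}, with $K_T\to\infty$ slowly enough.
\end{proof}

\begin{remark}\label{r2}
The proofs use $a$ only through $f$, its $L_2$ norm and its Lipschitz constant
near $\Lambda$. Suppose these are bounded uniformly for parameter values near
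$\theta_0$, and $L$ is fixed. Then the same proofs give \eqref{clt} with a true
value $\theta_T\to\theta_0$ in place of $\theta_0$. It is this locally uniform
property that is shown to be sharp below.
\end{remark}

\begin{remark}
The condition $\kappa_T(g)=o(\sqrt T)$ also holds for polynomials of degree
$o(\sqrt T)$, for sums of $o(\sqrt T)$ damped oscillations, and for trends with
$|g(t)|\le C(1+t)^{-\beta}$, $\beta>1/4$. It is preserved by finite sums. It need
not hold for a general parametric function $g(t,\alpha)$ of \cite{ILO}, whose
spectrum may be absolutely continuous.
\end{remark}

\section{Necessity of the conditions}

Some directions of $\theta$, such as the scale, can be determined exactly from a
continuous record. We consider a direction in which the high frequencies carry
little information.

\textbf{L.} The noise is Gaussian. For a unit vector $e$ and $0\le s\le s_0$, the
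densities $f_s=f(\cdot,\theta_0+se)$ are continuously differentiable in $s$.
Uniformly in $s$ and $\lambda\ne0$,
\[
f_s(\lambda)\asymp\frac{(1+|\lambda|^{-1})^{\alpha_s}}{(1+|\lambda|)^\rho},\qquad
|\partial_s\log f_s(\lambda)|\lesssim\frac{\log(2+|\lambda|^{-1})}{(1+|\lambda|)^2},
\]
where $0\le\alpha_s\le\bar\alpha<1$ and $\rho>1$.

Let $\mathcal T(N,R)$ be the set of sums
$\sum_{k\le N}A_k\cos(\varphi_kt+\psi_k)$ with $\sum|A_k|\le R$. Let
$\Prob_{s,g}$ be the law of $X$ when the parameter is $\theta_0+se$.

\begin{theorem}\label{t3}
Let condition \textbf{L} hold, and let $\theta_T^*$ be any estimator.

\textup{(i)} Let $c>0$. There is no probability law $\mathcal Q$ such that
\[
\sqrt T(\theta_T^*-\theta_0)-te\Rightarrow\mathcal Q\quad\text{under }\Prob_{t/\sqrt T,\,g_T}
\]
for all $t\in[0,1]$ and all choices of $g_T\in\mathcal T(c\sqrt T,c)$.

\textup{(ii)} Let $N_T/\sqrt T\to\infty$ and $N_T\le T^{1-\eta}$ for some
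$\eta>0$. For a sufficiently small $c>0$ and
$\delta_T=cN_T/(T\log^2(N_T^2/T))$,
\[
\liminf_{T\to\infty}\ \max_{s\in\{0,\delta_T\}}\ \sup_{g\in\mathcal T(N_T,\sqrt T)}
\Prob_{s,g}\bigl\{|\theta_T^*-\theta_0-se|\ge\delta_T/2\bigr\}\ge\frac12 .
\]
\end{theorem}

By (i), the condition $N_T=o(\sqrt T)$ in Corollary \ref{c1} cannot be relaxed to
$N_T\le c\sqrt T$, however small $c$ is. Nor can the majorant be relaxed to
$\sum|A_k|\le c$. By (ii), even the rate $\sqrt T$ is lost when
$N_T/\sqrt T\to\infty$, and the term $\kappa_T/T$ in Theorem \ref{t1} is optimal
in this range up to the factor $\log^2(\kappa_T^2/T)$.

If $\sum a_k=\infty$, the class $|A_k|\le a_k$ contains every finite
trigonometric sum, because frequencies may repeat. By (ii) it then admits no
uniformly $\sqrt T$-consistent estimator.

Fix $0<\beta<\min(1/2,1-\bar\alpha)$. The proof of the theorem uses three lemmas.

\begin{lemma}\label{l8}
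There is a constant $R$ with the following property. Put $P=RT$ and
$\varphi_j=(2j+1)\pi/P$. On $[0,T]$ the noise with density $f_s$ has the law of
\[
\operatorname{Re}\sum_{j\ge0}V_j(s)^{1/2}\eta_je^{\ii\varphi_jt},
\]
where the $\eta_j$ are independent standard circular Gaussian variables, and
\[
V_j(s)\asymp f_s(\varphi_j)/T,\qquad
|\partial_s\log V_j(s)|\lesssim\tau_j:=(1+\varphi_j^{-1})^\beta(1+\varphi_j)^{-2}.
\]
\end{lemma}

\begin{proof}
Let $q(\lambda)=(1+|\lambda|^{-1})^\alpha(1+|\lambda|)^{-\rho'}$, where
$0\le\alpha\le\bar\alpha+\beta$ and $\rho'\in\{\rho,\rho+2\}$. Uniformly in
$0<y\le1$,
\begin{equation}\label{A1}
\int q(\lambda+yx)(1+|x|)^{-\rho'-2}dx\lesssim q(\lambda).
\end{equation}
Indeed, $(1+|\lambda+yx|)^{-1}\le(1+|x|)/(1+|\lambda|)$. So it suffices to bound
$\int|\lambda+yx|^{-\alpha}(1+|x|)^{-2}dx$ by $C|\lambda|^{-\alpha}$. This is
clear on the set $|\lambda+yx|\ge|\lambda|/2$. The complement contributes
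$\lesssim|\lambda|^{1-\alpha}y^{-1}(1+|\lambda|/y)^{-2}\le|\lambda|^{-\alpha}$.

Choose a smooth, even, nonnegative, positive definite function $\chi_1$ supported
in $[-1/2,1/2]$, with $\chi_1(0)=1$. Choose a smooth even $\chi_2$ supported in
$[-2,2]$ and equal to one on $[-1,1]$. For $R\ge4$ put
$\chi_3(t)=(1-\chi_1(t/R))\chi_2(t)$. If $B_s$ is the covariance function of the
noise, then
\[
\tilde B_s(t)=B_s(t)\bigl(\chi_1(t/P)+\chi_3(t/T)\bigr)
\]
equals $B_s$ on $[-T,T]$ and vanishes outside $[-P/2,P/2]$. With Fourier
transforms normalized by $1/2\pi$, its transform is
\[
\tilde f_s(\lambda)=\int f_s(\lambda+x/P)\hat\chi_1(x)\,dx
+\int f_s(\lambda+x/T)\hat\chi_3(x)\,dx .
\]

The function $\hat\chi_1$ is nonnegative, and positive on $[-1,1]$. By this and
\eqref{A1}, the first integral is $\asymp f_s(\lambda)$ for $\lambda\ge\pi/P$,
with constants independent of $R$. The function $\chi_3$ and each of its
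derivatives are $O(1/R)$. So by \eqref{A1} the second integral is
$O(f_s(\lambda)/R)$. Fix $R$ so large that
$\tilde f_s(\varphi_j)\asymp f_s(\varphi_j)$. Applying \eqref{A1} to
$\partial_sf_s$ gives $|\partial_s\tilde f_s(\varphi_j)|\lesssim\tau_jf_s(\varphi_j)$.

Expand $\tilde B_s$ in the orthogonal basis $e^{\pm\ii\varphi_jt}$ of
$L_2[-P/2,P/2]$. The series converges absolutely, and
$B_s(t)=(4\pi/P)\sum_{j\ge0}\tilde f_s(\varphi_j)\cos\varphi_jt$ for $|t|\le T$.
Take $V_j(s)=8\pi\tilde f_s(\varphi_j)/P$.
\end{proof}

Let $p_x$ be the circular Gaussian density of variance $1+x$.

\begin{lemma}\label{l9}
Let $k\in\mathbb N$ and $0<d\le1/(8k^2)$. There are probability measures $m_0$ on
$[0,1/2]$ and $m_1$ on $[d,1/2]$ such that $m_0\{0\}$ and $m_1\{d\}$ are at least
$1-4k^2d$, and the squared Hellinger distance between the densities
$q_i=\int p_x\,m_i(dx)$ is at most $Ck^4d^24^{-k}$. The constant $C$ is absolute.
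\end{lemma}

\begin{proof}
Let a real polynomial $\mathsf P$ of degree at most $k$ satisfy
$|\mathsf P|\le1$ on $[d,1/2]$, and let $M=\max_{[0,1/2]}|\mathsf P|$. Markov's
inequality gives $|\mathsf P'|\le4k^2M$ on $[0,1/2]$. Thus $M\le1+4k^2dM$, so
$M\le2$ and $|\mathsf P(d)-\mathsf P(0)|\le8k^2d$.

By the Hahn--Banach and Riesz theorems, there is a signed measure $\nu$ on
$[d,1/2]$ of total variation at most $8k^2d$ with
$\int\mathsf P\,d\nu=\mathsf P(d)-\mathsf P(0)$ for all polynomials of degree at
most $k$. Its parts $\nu^\pm$ have the same mass $\pi_0\le4k^2d$. Put
\[
m_0=\frac{\delta_0+\nu^+}{1+\pi_0},\qquad m_1=\frac{\delta_d+\nu^-}{1+\pi_0},
\]
where $\delta_0$, $\delta_d$ are point masses. These measures have the same
moments up to order $k$. A direct calculation gives $\int p_xp_y/p_0=(1-xy)^{-1}$.
Since $q_0\ge p_0/2$,
\[
\int\frac{(q_0-q_1)^2}{q_0}\le2\sum_{n>k}\Bigl(\int x^n\,d(m_0-m_1)\Bigr)^2
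\le2\sum_{n>k}(10k^2d\,2^{-n})^2 .
\]
The left side dominates the squared Hellinger distance.
\end{proof}

\begin{lemma}\label{l10}
Let $k=k_T\in\mathbb N$ and $\delta=\delta_T>0$ satisfy $k^2\delta T^\beta\to0$.
For large $T$ there are random finite trigonometric sums $g^0$, $g^1$ such that
the mixtures $\E\Prob_{0,g^0}$ and $\E\Prob_{\delta,g^1}$ are within
$Ck^22^{-k}\delta\sqrt T$ in total variation. For each sum, the number $N$ of
terms and the sum $\Sigma$ of absolute amplitudes satisfy
\[
\Var N\le\E N\le Ck^2\delta T,\qquad\E\Sigma\le Ck^2\delta\sqrt T,\qquad
\Var\Sigma\le Ck^2\delta .
\]
The constant $C$ does not depend on $k$ or $\delta$.
\end{lemma}

\begin{proof}
Denote the smaller of $V_j(0)$, $V_j(\delta)$ by $V_j$, and the larger by
$V_j(1+d_j)$. Since $\tau_j\lesssim T^\beta$, Lemma \ref{l8} gives
$d_j\lesssim\delta\tau_j$ and $k^2d_j\le1/8$ for large $T$.

Independently for each $j$ with $d_j>0$, apply Lemma \ref{l9} with $d=d_j$. Under
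the hypothesis with the smaller variance, draw $x$ from $m_0$ and add to the
$j$-th coefficient an independent circular Gaussian variable of variance $xV_j$.
Under the other hypothesis, draw $x$ from $m_1$ and add one of variance
$(x-d_j)V_j$. These additions define $g^0$ and $g^1$, independently of the noise.

After division by $V_j^{1/2}$, the $j$-th coefficient has density $q_0$ under one
hypothesis and $q_1$ under the other. Squared Hellinger distances are subadditive
over products, and $X$ is a function of the coefficients. So the total variation
distance is at most $Ck^22^{-k}\delta(\sum\tau_j^2)^{1/2}$.

The $j$-th addition is nonzero with probability $\lesssim k^2\delta\tau_j$. Given
$x$, its variance is $\lesssim(1+\varphi_j^{-1})^{\bar\alpha}/T$. By the choice of
$\beta$, comparison with integrals gives
\[
\sum_j\tau_j^2+\sum_j\tau_j(1+\varphi_j^{-1})^{\bar\alpha}\lesssim T .
\]
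All the stated bounds follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
(i) Suppose that $\mathcal Q$ exists. The convergence holds for every choice of
$g_T$, so it is uniform over $\mathcal T(c\sqrt T,c)$. Fix $k$ and apply Lemma
\ref{l10} with $\delta=t/\sqrt T$, where $t\le1$ and $Ck^2t\le c/2$. By
Chebyshev's inequality, $g^0$ and $g^1$ lie in $\mathcal T(c\sqrt T,c)$ with
probability tending to one.

Under the two mixtures, $\sqrt T(\theta_T^*-\theta_0)$ therefore converges to
$\mathcal Q$ and to its translate $\mathcal Q_t$ by $te$. Total variation is
lower semicontinuous under weak convergence, so
\[
\|\mathcal Q_t-\mathcal Q\|_{TV}\le Ck^22^{-k}t .
\]
By translation invariance and the triangle inequality, this extends from small $t$
to all $t>0$. Letting $k\to\infty$, we find $\mathcal Q_t=\mathcal Q$ for all $t$.
This is impossible for a probability law.

(ii) Take $\beta<\eta$, $k=\lceil\log_2(N_T^2/T)\rceil$ and $\delta=\delta_T$. If
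$c$ is small, then $\E N\le N_T/2$ and $\E\Sigma=o(\sqrt T)$. So $g^0$ and $g^1$
lie in $\mathcal T(N_T,\sqrt T)$ with probability tending to one. The distance
between the mixtures is $\lesssim\sqrt T/N_T\to0$. The events
$\{|\theta_T^*-\theta_0-se|<\delta_T/2\}$ for $s=0$ and $s=\delta_T$ are disjoint.
Hence the two error probabilities add up to at least $1-o(1)$.
\end{proof}

\section{Example. The pendulum and Riesz--Bessel noise}

Let $\theta=(\alpha,\beta,\gamma)$ range over a box with positive endpoints. Let
$w$ be the indicator of $\Lambda=\{\lambda_*\le|\lambda|\le\lambda^*\}$, where
$0<\lambda_*<\lambda^*<\infty$.

For the pendulum in a turbulent fluid studied in \cite{ILO},
\[
a(\lambda)=\frac{\sqrt\beta}{\alpha^2+\gamma^2-\lambda^2+2\ii\alpha\lambda},\qquad
\frac1{f(\lambda,\theta)}=\frac{2\pi}\beta
\bigl(\lambda^4+2(\alpha^2-\gamma^2)\lambda^2+(\alpha^2+\gamma^2)^2\bigr).
\]
Condition \textbf{A$_2$} is clear. The map from $\theta$ to the three
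coefficients of $1/f$ is injective and has a nonsingular Jacobian, which gives
\textbf{A$_3$}. For Gaussian noise, \textbf{L} holds in the directions of the
damping $\alpha$ and of the frequency $\gamma$, with $\alpha_s=0$ and $\rho=4$.

Riesz--Bessel noise lies outside the conditions of \cite{ILO}. It corresponds to
\[
a(\lambda)=\sqrt\beta\,(\ii\lambda)^{-\alpha}(1+\ii\lambda)^{-\gamma},\qquad
f(\lambda,\theta)=\frac\beta{2\pi|\lambda|^{2\alpha}(1+\lambda^2)^\gamma},
\]
with $\alpha<1/2<\gamma$ on $\Theta^c$. Again \textbf{A$_2$} is clear. Condition
\textbf{A$_3$} follows from the linear independence of $1$, $\log|\lambda|$ and
$\log(1+\lambda^2)$ on an interval. In the direction $e=(1,0,-1)/\sqrt2$ we have
$\partial_s\log f_s=2^{-1/2}\log(1+\lambda^{-2})$, so \textbf{L} holds in the
Gaussian case.

In both models Remark \ref{r2} applies. For every driving process with four
moments, the limit $N(0,W)$ is thus attained under $o(\sqrt T)$ hidden
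periodicities, or under infinitely many with a summable majorant. For Gaussian
noise neither condition can be weakened. The single choice $K=\log T$ gives
\eqref{clt} whenever $N_T=o(\sqrt T/\log^3T)$, and whenever
$A_k=O(k^{-1-\eta})$ for some $\eta>0$.

\end{document}
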